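# Prediction Sets for Ordinal Data: Order Dimension and Inverse Ackermann Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Herbrich, Graepel and Obermayer suggested measuring the capacity of a class of utility functions by the largest number of objects it can arrange in every order. This *order dimension* does not control their pairwise risk. We show that it decides whether ranks can be predicted by short lists under arbitrary distributions. If it is infinite, no predictor beats a random list in the worst case. If it is $k$, lists of $k$ ranks suffice for any number of ranks, given enough examples. For noise-free ranks and each fixed list size, we determine the worst-case minimax risk up to constant factors, in terms of an extremal problem for set systems.

We then consider the position of a new object in a correctly sorted sample. At a fixed small error probability, the optimal prediction set has worst-case size $\Theta(\alpha(\ell))$ for $k=3$ and $\Theta(2^{\alpha(\ell)})$ for $k=4$, where $\ell$ is the sample size and $\alpha$ is the inverse Ackermann function. The proof sharpens the Sauer lemma for permutations: the largest number of orderings of $n$ objects is $\Theta(\alpha(n))^n$ for $k=3$ and $\Theta(2^{\alpha(n)})^n$ for $k=4$. We find the leading term of the exponent for every larger even $k$. For odd $k\ge5$ our bounds leave a gap.

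## 1 Introduction

In the threshold model of ordinal regression, a latent utility is cut at unknown points into $q$ ranks (McCullagh 1980). Herbrich, Graepel and Obermayer (1999) sought a theory of this model in which the capacity of the function class replaces all assumptions on the distribution. After their Theorem 3 they identify that capacity with the largest number of objects that the class can put in every order. We call this number the *order dimension*.

For their risk, the probability of inverting a pair, the identification fails. On the positive integers, take the utilities $f_A(x)=1_A(x)+2^{-x}$ for all sets $A$. None of them increases on three integers, so the order dimension is two. Yet one threshold produces every binary labeling, so nothing can be learned about the order of unseen pairs.

The order dimension does govern another task, that of naming a short list which contains the true rank. We prove three results about it, all for noise-free data.

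(i) Short lists can be learned exactly when the order dimension is finite. For every fixed list size, product classes are the hardest classes of a given order dimension, up to a constant factor in the risk (Theorem 4 and Corollary 1).

(ii) For each individual class, the $n$-th root of the number of orderings of $n$ objects, maximized over $n\le\ell$, is the optimal size of a prediction set for the position of a new object among at most $\ell$ sorted ones. This holds up to constant factors at any fixed error probability of at most $1/8$ (Theorem 7).

(iii) For order dimension $k$, these quantities grow in the worst case like the length per symbol of a Davenport–Schinzel sequence of order $k$. The match is up to constant factors for $k\le4$, and up to lower-order terms in the exponent for larger even $k$ (Theorem 8).

The closest earlier work is combinatorial. Raz (2000) studied the order dimension as the VC-dimension of a set of permutations, and proved that dimension two allows only $2^{O(n)}$ permutations. Cibulka and Kynčl (2012) found the connection with Davenport–Schinzel sequences. They proved that the maximum is $2^{\Theta(n\log\alpha(n))}$ in dimension three and $2^{\Theta(n\alpha(n)^t)}$ in dimension $2t+2$. Their upper bounds leave a polynomial gap in the $n$-th root, which by (ii) is the statistically relevant quantity. We remove this gap and allow ties. Our lower bound construction follows theirs.

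List learnability was characterized by Charikar and Pabbaraju (2023), building on Brukhim et al. (2022). The qualitative part of (i) can be deduced from their work. A direct use of their bounds loses logarithmic factors in $q$, which would hide the rates in (iii). We avoid the loss by learning a rank one binary digit at a time. This recursion is modeled on the contraction argument of Klazar (2000) for pattern-avoiding permutations. We then derive the counting bound from the learning bound.

Section 2 recalls two tools. Section 3 introduces the model and the predictor. Section 4 relates prediction to the number of orderings, and Section 5 gives the rates. The facts about sequences are collected in Appendix A.

**Notation** We write $[q]=\{1,\dots,q\}$ and $a_+=\max\{a,0\}$. Logarithms and entropies are to base 2. The object space $X$ is countable, which avoids questions of measurability. A *box* of side $p$ and dimension $n$ is a product $A_1\times\dots\times A_n$ of sets of size $p$. A class of functions *contains* a box if its restriction to some $n$ objects includes that product.

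## 2 Two Tools from List Learning

We include proofs of both tools, since we need them without logarithmic losses.

**One-inclusion lists** The first comes from the one-inclusion method (Haussler et al. 1994; Haussler 1995), in the form developed by Brukhim et al. (2022) and Charikar and Pabbaraju (2023). A *line* of $V\subseteq[q]^n$ in direction $i$ is a maximal nonempty subset whose members agree outside coordinate $i$. Lines in different directions are counted separately.

**Theorem 1.** *Suppose that every projection of $V$ to $D$ coordinates has fewer than $(L+1)^D$ elements. Then one can select at most $L$ members of each line so that every $v\in V$ is unselected on at most $D-1$ of its lines.*

*Proof.* For $W\subseteq V$ let $\Phi(W)=\sum_e(|e|-L)_+$, summed over the lines of $W$. We first show that $\Phi(W)\le(D-1)|W|$.

Shift $W$ in direction $i$: on each line $e$ in that direction, replace the $i$-th coordinates by $1,\dots,|e|$. This preserves $|W|$ and enlarges no projection.

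Nor does it decrease $\Phi$. Direction $i$ contributes the same amount as before. For $j\ne i$, fix all coordinates other than $i$ and $j$. The lines in direction $j$ in this plane contribute the maximum, over all collections of $t\ge0$ of them, of their total size minus $Lt$. That total size is at most $\sum_e\min\{t,|e|\}$, summed over the lines in direction $i$ in the plane. After the shift, the first $t$ lines attain this value.

Repeated shifting ends in a downward closed set $W'$, for which
$$\Phi(W')=\sum_{v\in W'}|\{i:v_i>L\}|.$$
A member with $D$ coordinates above $L$ would give a projection of size at least $(L+1)^D$. The claim follows.

Now form a network with capacity $(|e|-L)_+$ from the source to each line $e$ of $V$, capacity 1 from a line to each of its members, and capacity $D-1$ from each member to the sink. A cut with the members $W$ on the source side has capacity at least
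$$(D-1)|W|+\sum_e\min\{(|e|-L)_+,|e\setminus W|\}\ \ge\ (D-1)|W|+\Phi(V)-\Phi(W)\ \ge\ \Phi(V).$$
Hence an integral flow saturates the source. On each line, select the members to which it sends no flow. □

To obtain a predictor, fix such a set $V_Z\subseteq[q]^Z$ and a selection for every finite $Z\subseteq X$. Given $\ell$ labeled objects and a test object $x$, let $Z$ be the set of all of them. If $x$ occurs in the sample, return its label. Otherwise the labels determine at most one line in direction $x$, and we return the $x$-coordinates of its selected members. If the true labeling lies in $V_Z$, at most $D-1$ of the $\ell+1$ choices of test index cause a miss. For exchangeable objects, therefore,
$$P(\text{miss})\le\frac{D-1}{\ell+1}.\tag{1}$$

**Sets without large boxes** The second tool is a variant of the Sauer lemma of Daniely et al. (2015).

**Theorem 2.** *Let $V\subseteq C_1\times\dots\times C_n$ with all $|C_i|\le p$. If $V$ contains no box of side $L+1$ and dimension $d+1$, where $1\le d\le n$, then $|V|\le L^n(e2^pn/d)^d$.*

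*Proof.* We prove $|V|\le L^n\sum_{i\le d}\binom ni2^{pi}$ for all $d\ge0$ by induction on $n$. Let $V'$ be the projection to the first $n-1$ coordinates. For $T\subseteq C_n$ of size $L+1$, let $V_T=\{u:\{u\}\times T\subseteq V\}$. Since $s\le L+\binom{s}{L+1}$ for every $s$,
$$|V|\le L|V'|+\sum_T|V_T|.$$
Each of the at most $2^p$ sets $V_T$ satisfies the hypothesis with $d-1$, or is empty if $d=0$. Pascal's identity completes the induction. Finally, $\sum_{i\le d}\binom ni\le(en/d)^d$. □

## 3 A Distribution Independent Model of List Prediction

Let $\mathcal F$ be a nonempty class of utilities $f:X\to\mathbb R$. Its *order dimension* $\operatorname{od}(\mathcal F)$ is the supremum of those $k$ for which $\mathcal F$ induces all $k!$ strict orders on some $k$ objects. The threshold model with $q$ ranks is
$$\mathcal H_q=\{g\circ f:\ f\in\mathcal F,\ g:\mathbb R\to[q]\text{ nondecreasing}\}.$$
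A strict inequality between ranks implies one between utilities, so $\operatorname{od}(\mathcal H_q)\le\operatorname{od}(\mathcal F)$.

**The risk functional** An *$L$-list predictor* receives $(x_i,h(x_i))_{i\le\ell}$ and a test object $x$. It returns a set $M(x)$ of at most $L$ ranks, and may be randomized. The minimax risk is
$$R_{\mathcal F}(q,L,\ell)=\inf_M\ \sup_{P_X,\ h\in\mathcal H_q}P\big(h(x)\notin M(x)\big),$$
where $x_1,\dots,x_\ell,x$ are drawn independently from $P_X$. The predictors in Theorems 3 and 6 are deterministic, and their bounds hold for every exchangeable sequence of objects.

**Refining a list one digit at a time** Put $q_j=\lceil q/2^j\rceil$. Note that
$$q_j\le2^{1-j}q\qquad\text{whenever }q_j\ge2.\tag{2}$$

**Theorem 3.** *Let $d_j$ be the largest dimension of a box of side $L+1$ in $\mathcal H_{q_j}$. Suppose that $d_j\le2^{1-j}B$ for all $j\ge0$ with $q_j>L$. Then*
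$$R_{\mathcal F}(q,L,\ell)\le\frac{240L^2B}{\ell+1},\qquad R_{\mathcal F}(q,2L,\ell)\le\frac{240LB}{\ell+1}.\tag{3}$$

*Proof.* Take $(L',\kappa)=(L,10L^2)$ for the first bound and $(L',\kappa)=(2L,10L)$ for the second. In both cases
$$e\kappa4^{L'}<2^{10L}\le\big((L'+1)/L\big)^\kappa.\tag{4}$$
Let $h_j=\lceil h/2^j\rceil$, which belongs to $\mathcal H_{q_j}$. Let $J$ be the first index with $q_J\le L'$. For $j<J$, reserve a separate block of $\ell_j=\lceil(\ell+1)w_j\rceil-1$ examples, where $w_j=\frac14(\frac34)^j$. The blocks use at most $\ell$ examples in total.

We build lists $M_j$ of size at most $L'$ for $h_j$, starting from $M_J(x)=[q_J]$. Given $M_{j+1}$, the candidates for $h_j(x)$ are
$$C_j(x)=\{y\in[q_j]:\lceil y/2\rceil\in M_{j+1}(x)\}.$$
There are at most $2L'$ of them. Let $V_Z$ consist of the restrictions of $\mathcal H_{q_j}$ to $Z$ that lie in $\prod_{z\in Z}C_j(z)$.

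We have $d_j\ge1$, because $\mathcal H_{q_j}$ contains the constants. By Theorem 2 and (4), a projection of $V_Z$ to $D=\kappa d_j$ coordinates has at most
$$L^D(e\kappa4^{L'})^{d_j}<(L'+1)^D$$
elements. Call an object $z$ *retained* if $h_j(z)\in C_j(z)$. Define $M_j$ by running the predictor of Theorem 1 on the retained examples of block $j$.

Condition on the blocks with larger index. Then $C_j$ is fixed, and block $j$ is exchangeable with the test object. Among these $\ell_j+1$ objects, fewer than $D$ are both retained and missed when used as the test object. Thus
$$P\big(h_j(x)\in C_j(x)\setminus M_j(x)\big)\le\frac{\kappa d_j}{(\ell+1)w_j}.$$
If $M_0$ misses $h(x)$, one of these events occurs. Their probabilities sum to at most
$$\frac{8\kappa B}{\ell+1}\sum_{j\ge0}(2/3)^j=\frac{24\kappa B}{\ell+1}.\qquad\square$$

**The minimax risk** A box in $[q]^n$ is itself a class of utilities on $n$ objects. Let $B_k(q,p)$ be the largest dimension, possibly infinite, of such a box with side $p$ and order dimension at most $k$.

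**Theorem 4.** *Let $k,L\ge1$, $q>L$ and $B=B_k(q,L+1)$. Every class of order dimension at most $k$ satisfies (3), and*
$$\frac1{e(L+1)}\min\Big\{1,\frac B{\ell+1}\Big\}\ \le\ \sup_{\operatorname{od}(\mathcal F)\le k}R_{\mathcal F}(q,L,\ell)\ \le\ 240L^2\min\Big\{1,\frac B{\ell+1}\Big\}.$$

**Corollary 1.** *If $\operatorname{od}(\mathcal F)=\infty$, then $R_{\mathcal F}(q,L,\ell)=1-L/q$ for all $\ell$ and all $L\le q$. If $\operatorname{od}(\mathcal F)\le k$, then*
$$R_{\mathcal F}(q,k,\ell)\le\frac{240k^3q^{\lceil k/2\rceil}}{\ell+1}.$$
*For some class of order dimension $k$, lists shorter than $k$ have risk at least $1/k$ for all $\ell$ and all $q\ge k$.*

*Proof.* Place several copies of a box on disjoint intervals of ranks. Objects from different copies have a fixed order, so the order dimension does not grow. By (2), this gives $d_j\le B_k(q_j,L+1)\le2^{1-j}B$, and Theorem 3 applies.

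For the lower bound, take a box of side $L+1$, dimension $n=\min\{B,\ell+1\}$ and order dimension at most $k$. Give each of its objects mass $1/(\ell+1)$. Put the remaining mass on an extra object whose utility is always 0. Draw the target uniformly from the box. With probability at least $n/(e(\ell+1))$, the test object belongs to the box and is absent from the sample. Its rank is then uniform on $L+1$ values, given the data. This proves the theorem.

If $N$ objects can be put in every order, $\mathcal H_q$ contains every labeling of them. Take a uniformly random labeling and the uniform distribution, and let $N\to\infty$. This gives risk at least $1-L/q$, which a random list attains. The same argument for the class $[k]^X$, with $X$ infinite, gives the last statement of the corollary.

It remains to show that
$$B_k(q,k+1)\le kq^{\lceil k/2\rceil}.\tag{5}$$
Write each side of a box in increasing order. If the dimension exceeds this bound, some $k+1$ sides agree in all their even-numbered elements. To realize a given order on these objects, assign to the object in place $i$ the $i$-th element of its side. The values increase strictly, so the order dimension exceeds $k$. □

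**Arbitrary label noise** The upper bounds extend to noisy ranks, with the same list size but a slower rate. We use a standard reduction (compare Hopkins et al. 2022).

**Theorem 5.** *Suppose that deterministic $L$-list predictors for $\mathcal H_q$ have risk at most $D/(m+1)$ at every sample size $m$, where $D\ge1$. Then some $L$-list predictor trained on $\ell\ge1$ examples from an arbitrary distribution $P_{XY}$ satisfies*
$$P(y\notin M(x))\le\inf_{h\in\mathcal H_q}P(y\ne h(x))+2(D/\ell)^{1/3}.$$

*Proof.* Assume $\ell\ge8D$, since otherwise the bound is trivial. Put $m=\lfloor(D^2\ell)^{1/3}\rfloor\le\ell/4$. Train on each of the $2^m$ subsets of the first $m$ examples. Return the predictor with the fewest misses on the other examples.

Fix $h$ and put $\mu=P(y=h(x))$. One of the subsets consists of the examples that agree with $h$. Its size $N$ is binomial with parameters $m$ and $\mu$. The predictor trained on it has risk at most
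$$1-\mu+\mu\,\mathbf E\frac D{N+1}\le1-\mu+\frac D{m+1}.$$
By Hoeffding's lemma, the selection adds at most $\sqrt{m\ln2/(2(\ell-m))}$ in expectation. Both added terms are at most $(D/\ell)^{1/3}$. □

## 4 Properties of the Growth Function

In this section the class $\mathcal F$ is arbitrary and all constants are universal. Let $G(m)$ be the largest number of orderings, ties allowed, that $\mathcal F$ induces on a set of at most $m$ objects. Define the *growth rate*
$$\rho(n)=\max_{1\le m\le n}G(m)^{1/m}.$$

**Theorem 6.**

*(i) For all $q$ and $\ell$, we have $R_{\mathcal F}(q,\lfloor4\rho(q)\rfloor,\ell)\le(q-1)/(\ell+1)$.*

*(ii) Let $K,A\ge1$. Suppose that for all $q\le n$ and all $\ell$, a deterministic $K$-list predictor for $\mathcal H_q$ has risk at most $Aq/(\ell+1)$ on exchangeable objects. Then $\rho(n)\le2^{10}KA$.*

*(iii) For every $n$ there is $q\le n$ such that $R_{\mathcal F}(q,L,\lceil q/2\rceil-1)\ge1/4$ whenever $L<2^{-48}\rho(n)$.*

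**Corollary 2.** *Let $\beta(n)$ be the largest side of a box of dimension $m$ in $\mathcal H_m$, over all $m\le n$. Then*
$$\beta(n)/4\le\rho(n)\le2^{19}\beta(n)^2.$$

*Proof.* (i) An ordering of $q$ objects is compatible with at most $\binom{2q-1}q<4^q$ labelings from $[q]$. So $\mathcal H_q$ has fewer than $4^qG(q)$ restrictions to any $q$ objects. Apply (1) with $D=q$.

(ii) By decreasing $n$ if necessary, we may fix $n$ objects with exactly $\rho^n$ orderings, where $\rho=\rho(n)$. Encode each ordering by its *rank vector*
$$h(x)=1+|\{x':f(x')<f(x)\}|,$$
where $x'$ ranges over these objects. This is a restriction of a member of $\mathcal H_n$. Draw $h$ uniformly from the rank vectors. Independently, list the objects in a uniformly random order $\sigma$. Put
$$e_j=H\big(h(\sigma_j)\mid\sigma,h(\sigma_1),\dots,h(\sigma_{j-1})\big).$$
The chain rule gives $\sum_je_j=n\log\rho$. By symmetry, and because conditioning reduces entropy, $e_j$ is nonincreasing.

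Fix $j$. For $t\ge0$, merge the ranks into consecutive groups of $b_t=2^t\lceil An/j\rceil$. Predict the group of $h(\sigma_j)$ from the first $j-1$ objects. This gives a list of at most $Kb_t$ ranks, which misses with probability at most $2An/(b_tj)\le2^{1-t}$. When $b_t\ge n$ we simply list all ranks.

Let $\tau$ be the first $t$ whose list is correct. Then $\mathbf E\tau\le3$ and $H(\tau)\le1+\mathbf E\tau\le4$. The rank is determined by $\tau$ and its place in that list. Hence
$$e_j\le H(\tau)+\mathbf E\log(Kb_\tau)\le\log(KAn/j)+8.\tag{6}$$
Sum over $j$ and use $\log(n^n/n!)\le1.5n$.

(iii) Keep this setting, with $q=n$ and $s=\lceil n/2\rceil$. By (i), inequality (6) holds with $K=4\rho$ and $A=1$. Therefore
$$\sum_{j<s}e_j\le(s-1)\log\rho+6.5n.$$
There are at least $n/2$ remaining terms, each at most $e_s$. It follows that $e_s\ge\log\rho-13$.

Suppose that an $L$-list predictor with $s-1$ examples has risk at most $1/4$, for the uniform distribution on these objects and our random $h$. The test object is absent from the sample with probability at least $1/2$. Conditional on this, the miss probability $\delta$ is at most $1/2$. We can simulate the conditional experiment with test object $\sigma_s$: draw the pattern of repetitions in the sample, and fill it with $\sigma_1,\sigma_2,\dots$.

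Describe $h(\sigma_s)$ by one bit indicating a miss, by $\tau$, and by a place in a list. Use the $L$-list if it is correct. Otherwise use list $\tau$, which has size at most $8\rho2^\tau$. This gives
$$e_s\le11+(1-\delta)\log L+\delta\log\rho.$$
Thus $(1-\delta)\log(\rho/L)\le24$, so $L\ge2^{-48}\rho$.

For the corollary, write $\beta=\beta(n)$. The count in (i) gives $\beta^m\le4^mG(m)$ for some $m\le n$. For the other inequality, use Theorem 3 with $L=\beta$. For $q\le n$ we have $d_j<q_j$, so (2) permits $B=q$. Now apply (ii) with $K=2\beta$ and $A=240\beta$. □

Corollary 2 is a Sauer lemma for arbitrary families of orderings: many orderings force a large box. It parallels the quadratic bound of Cibulka (2009) for permutations that avoid a fixed pattern.

**Predicting a position** Purely ordinal data need not come with a fixed set of ranks. Suppose that the learner sees $x_1,\dots,x_\ell$ and their ordering under an unknown $f\in\mathcal F$. It must predict the *position*
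$$|\{i\le\ell:f(x_i)<f(x)\}|$$
of a new object $x$. Let $\Lambda_{\mathcal F}(\ell,\varepsilon)$ be the least list size with which some predictor misses the position with probability at most $\varepsilon$, for all $f$ and $P_X$.

**Theorem 7.** *For every class, every $\ell\ge1$ and every $0<\varepsilon\le1/8$,*
$$2^{-52}\rho(\ell)\ \le\ \max_{m\le\ell}\Lambda_{\mathcal F}(m,\varepsilon)\ \le\ \frac{96\,\rho(\ell)}{\varepsilon}.$$
*If $\operatorname{od}(\mathcal F)=\infty$, then $\Lambda_{\mathcal F}(\ell,\varepsilon)\ge(1-\varepsilon)(\ell+1)$.*

*Proof.* Since $\rho$ is nondecreasing, it suffices to prove the upper bound at sample size $\ell\ge2$. Put $m=\lfloor\ell/2\rfloor$ and $b=\lceil3/\varepsilon\rceil$, and define
$$h(z)=1+\big\lfloor|\{i\le m:f(x_i)<f(z)\}|/b\big\rfloor.$$
Given the first $m$ objects, $h$ is a fixed member of $\mathcal H_q$ with $q=1+\lfloor m/b\rfloor\le\ell$. Its values on the other examples can be read from the ordering. By Theorem 6(i), they yield at most $4\rho(\ell)$ candidates for $h(x)$, with miss probability at most $1/b$.

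Call a position feasible if some value of $f(x)$ would produce it. Each feasible position determines $h(x)$. For each candidate, return the $6b$ smallest feasible positions that give it, or all of them if there are fewer.

Suppose that $h(x)$ is a candidate but the position is missed. Then there are at least $6b$ distinct sample utilities below $f(x)$, and fewer than $b$ of the first $m$ examples carry one of the $6b$ largest of these. Condition on $x$ and on the unordered sample, and pick one example for each of those $6b$ utilities. The number of picked examples among the first $m$ is hypergeometric, with mean $\mu\ge2b$ and variance at most $\mu$. By Chebyshev's inequality it is below $b$ with probability at most $2/b$. So the total risk is at most $3/b\le\varepsilon$, and the list has size at most $24b\rho(\ell)\le96\rho(\ell)/\varepsilon$.

For the lower bound we turn positions into ranks. Suppose that $h\in\mathcal H_q$ orders the support of $P_X$ exactly as $f$ does. With $m$ labeled examples, the position of $x$ determines
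$$u=\min\big(\{h(x_i):h(x_i)\ge h(x)\}\cup\{q\}\big).$$
As each of the $m+1$ objects serves in turn as the test object, the gaps $u-h(x)$ sum to at most $q$. By Markov's inequality,
$$P(u-h(x)\ge16)\le1/8\qquad\text{if }q\le2(m+1).\tag{7}$$
In that case $L$ positions with risk at most $1/8$ give $16L$ ranks with risk at most $1/4$. The instance in the proof of Theorem 6(iii) meets both conditions, and so $16L\ge2^{-48}\rho(\ell)$.

Finally, take the uniform distribution and a uniformly random order on $N$ objects that can be put in every order. As $N\to\infty$, the $\ell+1$ drawn objects are distinct with probability tending to one. When they are, the position is uniform on $\ell+1$ values, given the data. □

## 5 Rates for a Given Order Dimension

**Theorem 8.** *Fix $k\ge1$, an integer $T\ge1$ and $0<\varepsilon\le1/8$. Let $u(n)$ be the supremum, over classes of order dimension at most $k$, of any one of the following:*

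*(a) $G(n)^{1/n}$, with or without ties allowed in the class;*

*(b) $\Lambda_{\mathcal F}(n,\varepsilon)$;*

*(c) the least $L$ with $R_{\mathcal F}(n,L,Tn)\le\varepsilon$.*

*Then, writing $\alpha=\alpha(n)$,*
$$u(n)=\begin{cases}\Theta(1)&k\le2,\\ \Theta(\alpha)&k=3,\\ \Theta(2^\alpha)&k=4,\\ 2^{\alpha^t/t!\,\pm\,O(\alpha^{t-1})}&k=2t+2\ge6.\end{cases}$$
*For $k=2t+3\ge5$, the lower bound for $k-1$ holds, and $u(n)\le2^{(\alpha^t\log\alpha)/t!+O(\alpha^t)}$.*

**Corollary 3.** *Fix $L\ge k$ and $0<\varepsilon<1/(e(L+1))$. Consider the number of noise-free examples needed to reach risk $\varepsilon$ with $q$ ranks and lists of size $L$, in the worst case over classes of order dimension at most $k$. It is $\Theta(q)$ for $k\le2$ and $\Omega(q\alpha(q))$ for $k\ge3$. For every $k$ and $j\ge2$, it is $O(q\alpha_j(q))$ once $L$ is a large enough constant. Here $\alpha_2=\log$, $\alpha_3=\log^*,\dots$ is the inverse Ackermann hierarchy.*

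*Proof.* Take $r$ and $\gamma(n)$ from Theorem 10(i) in the appendix, and put $L=\lceil2\max\{\gamma(n),r\}\rceil$. Then $B_k(q,L+1)\le2rq/L$ for all $q\le n$. By Theorem 4 and the second bound in (3), lists of size $2L$ have risk at most $480rq/(\ell+1)$. The factor $L$ has cancelled. Theorem 6(ii) now gives
$$\rho(n)=O(\gamma(n)),$$
and Theorem 9(ii) bounds $\gamma(n)$. This proves the upper bound for (a). Theorem 7 transfers it to (b). For (c), merge the ranks into groups of $\lceil1/\varepsilon\rceil$ and use Theorem 6(i).

For the lower bounds it suffices to treat $k=3$ and even $k\ge4$. We use the classes of Theorem 10(iii), together with $\alpha(\lfloor n/2\rfloor)=\alpha(n)-O(1)$.

For (a), take $s=1$. An ordering of $n$ objects is compatible with at most $\binom{3n-1}n\le8^n$ labelings from $[2n]$. Hence $G(n)\ge(p(n)/8)^n$.

For (b) and (c), use the box itself as the class, with a uniformly random target and the uniform distribution on its objects. If its dimension is at least twice the sample size, the test object is unseen with probability at least $1/2$. Risk at most $1/4$ then requires lists of at least half its side. For (c), use the construction with $\lfloor n/2\rfloor$ in place of $n$ and $s=6T$. For (b), take $s=2$ and apply (7).

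By Theorem 4, the sample size in the corollary is $\Theta(B_k(q,L+1))$. This quantity is nonincreasing in $L$ and nondecreasing in $k$. Disjoint intervals show that it is at least $\lfloor q/(L+1)\rfloor$, so (5) settles $k\le2$. For $k\ge3$, use Theorem 10(iii) in order dimension three, with $n=\lfloor q/2\rfloor$ and $s=\lfloor p(n)/(L+1)\rfloor$. The last statement is Theorem 10(ii). □

## 6 Discussion and Conclusion

The capacity that Herbrich, Graepel and Obermayer proposed marks a sharp boundary. When it is infinite, a sorted sample can be useless for locating a new object. When it is finite, the object can be located in a set of positions whose size is almost constant. The example in the introduction shows why the pairwise risk does not see this: the few plausible positions may lie far apart.

The slow growth of these sets is unavoidable in the worst case. From order dimension three on, no constant list size can be reached with a constant number of examples per rank. For an individual class, Theorem 7 shows that position sets of bounded size exist exactly when the number of orderings is at most exponential.

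Three limitations remain. For odd $k\ge5$, our bounds in Theorem 8 differ by a factor of order $\log\alpha$ in the exponent. We do not claim that the cube root in Theorem 5 is optimal. Finally, our predictors enumerate labelings, so the results concern sample size and list size, and give no efficient algorithm.

## A The Relationship between Boxes and Davenport–Schinzel Sequences

A *Davenport–Schinzel sequence of order $k$* has no equal adjacent entries and no alternating subsequence $abab\cdots$ of length $k+2$. Let $\lambda_k(n)$ be the largest length of such a sequence on $n$ symbols.

An *$(r,s)$-formation* is a concatenation of $s$ permutations of the same $r$ symbols. A sequence is *$r$-sparse* if equal entries are at least $r$ places apart. Let $F_{r,s}(n)$ be the largest length of an $r$-sparse sequence on $n$ symbols with no $(r,s)$-formation as a subsequence. A *block* is a string of distinct symbols.

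We use the following published bounds, in which all parameters other than $n$ and $q$ are fixed.

**Theorem 9 (Hart and Sharir 1986; Agarwal et al. 1989; Klazar 1992; Nivasch 2010).**

*(i) We have $\lambda_1(n)=n$, $\lambda_2(n)=2n-1$ and $\lambda_3(n)=\Theta(n\alpha(n))$. For $t\ge1$,*
$$\lambda_{2t+2}(n)=n2^{\alpha(n)^t/t!\,\pm\,O(\alpha(n)^{t-1})}.$$

*(ii) The ratio $F_{r,k+1}(n)/n$ is $O(1)$ for $k\le2$ and $O(\alpha(n))$ for $k=3$. For $t\ge1$, it is at most $2^{\alpha(n)^t/t!+O(\alpha(n)^{t-1})}$ if $k=2t+2$, and at most $2^{(\alpha(n)^t\log\alpha(n))/t!+O(\alpha(n)^t)}$ if $k=2t+3$.*

*(iii) For all $r$, $s$ and $j\ge2$ there is $p$ with the following property. A concatenation of $q$ blocks with no $(r,s)$-formation, in which every symbol occurs at least $p$ times, has $O(q\alpha_j(q))$ symbols.*

The translation to boxes adapts the one in Cibulka and Kynčl (2012). The division into intervals of lower order goes back to Sharir (1987).

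**Theorem 10.**

*(i) Let $r=(k+1)2^k$ and $\gamma(n)=\max_{m\le n}F_{r,k+1}(m)/m$. If $L\ge2\max\{\gamma(n),r\}$ and $q\le n$, then $B_k(q,L+1)\le2rq/L$.*

*(ii) For all $k$ and $j\ge2$ there is $p$ with $B_k(q,p)=O(q\alpha_j(q))$.*

*(iii) Let $k=3$ or $k=2t+2\ge4$. There are integers $p(n)$, with $p(n)=\Omega(\alpha(n))$ or $p(n)\ge2^{\alpha(n)^t/t!-O(\alpha(n)^{t-1})}$ respectively, such that the following holds for large $n$. For each integer $1\le s\le p(n)$, there is a class without ties and of order dimension at most $k$ whose model $\mathcal H_{2n}$ contains a box of dimension $sn$ and side $\lfloor p(n)/s\rfloor$.*

*Proof.* Let $A_1\times\dots\times A_m\subseteq[q]^m$ have order dimension at most $k$. For $y=1,\dots,q$ in turn, write down the block of all symbols $i$ with $y\in A_i$. We claim that this sequence has no $(r,k+1)$-formation.

Suppose that it has one. For $j\le k$, let $b_j$ be the block in which the $j$-th permutation ends. Color each of the $r$ symbols by the set of those $j\le k$ for which its occurrence in permutation $j$ lies in $b_j$. Some $k+1$ symbols share a color.

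If $j$ belongs to this color, their occurrences in permutation $j+1$ lie after $b_j$, since a block repeats no symbol. If it does not, their occurrences in permutation $j$ lie before $b_j$. In either case, all their occurrences in permutation $j$ lie in strictly earlier blocks than all those in permutation $j+1$. By taking one symbol from each permutation, we realize every strict order on these $k+1$ objects. This contradiction proves the claim, and (ii) follows from Theorem 9(iii).

For (i), take a box of side $L+1$ and dimension $N$, and keep $m=\min\{N,q\}$ of its sides. Pass through the blocks in order. From each, delete the symbols that appear among the last $r-1$ entries kept before it. The result is $r$-sparse, so
$$m(L+1)\le F_{r,k+1}(m)+rq\le mL/2+rq.$$
Thus $m<2rq/L\le q$, which forces $m=N$.

For (iii), take a Davenport–Schinzel sequence of order $k$ and length $\lambda_k(n)$. Mark the first and last occurrence of each symbol. The unmarked entries form at most $2n$ intervals. An alternation inside an interval extends by one entry at each end, so each interval has order $k-2$. Keep one occurrence of each symbol in each interval. The number of entries kept is
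$$N\ge\frac{\lambda_k(n)-2n}{\max_{m\le n}\lambda_{k-2}(m)/m}.$$
By Theorem 9(i), $p(n)=\lfloor N/(2n)\rfloor$ has the stated growth.

Cut the kept occurrences of each symbol into consecutive runs of $\lfloor p(n)/s\rfloor$, and discard the remainders. At most $np(n)\le N/2$ entries are lost, so there are at least $sn$ runs. Take $sn$ runs as objects. Let the utility of each object be the place in the sequence of any one of its entries, chosen independently for each object. This class has no ties. Thresholds between the intervals give the required box.

No two objects alternate $k+2$ times. Suppose that some $k+1$ objects could be put in every order. Set $z_0=0$. For $j=1,\dots,k+1$, choose the unchosen object $a_j$ whose first entry after $z_{j-1}$ comes last, and call the place of that entry $z_j$. These entries exist, because every order is realizable and the earliest entries are always the best choice for realizing an order.

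Both $a_k$ and $a_{k+1}$ occur in each of the intervals $(z_{j-1},z_j]$ with $j\le k$. The subsequence formed by these two objects therefore changes symbol inside each of those $k$ intervals. It changes once more between $z_k$ and $z_{k+1}$. This is an alternation of length $k+2$, a contradiction. □

## References

Agarwal, P. K., M. Sharir, and P. Shor (1989). Sharp upper and lower bounds on the length of general Davenport–Schinzel sequences. *Journal of Combinatorial Theory, Series A 52*, 228–274.

Brukhim, N., D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff (2022). A characterization of multiclass learnability. In *Proceedings of FOCS*.

Charikar, M. and C. Pabbaraju (2023). A characterization of list learnability. In *Proceedings of STOC*. arXiv:2211.04956.

Cibulka, J. (2009). On constants in the Füredi–Hajnal and the Stanley–Wilf conjecture. *Journal of Combinatorial Theory, Series A 116*, 290–302.

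Cibulka, J. and J. Kynčl (2012). Tight bounds on the maximum size of a set of permutations with bounded VC-dimension. *Journal of Combinatorial Theory, Series A 119*, 1461–1478.

Daniely, A., M. Schapira, and G. Shahaf (2015). Inapproximability of truthful mechanisms via generalizations of the VC dimension. In *Proceedings of STOC*.

Hart, S. and M. Sharir (1986). Nonlinearity of Davenport–Schinzel sequences and of generalized path compression schemes. *Combinatorica 6*, 151–177.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A 69*, 217–232.

Haussler, D., N. Littlestone, and M. K. Warmuth (1994). Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation 115*, 248–292.

Herbrich, R., T. Graepel, and K. Obermayer (1999). Regression models for ordinal data: A machine learning approach. Bericht 1999-3, Technische Universität Berlin.

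Hopkins, M., D. M. Kane, S. Lovett, and G. Mahajan (2022). Realizable learning is all you need. In *Proceedings of COLT*.

Klazar, M. (1992). A general upper bound in extremal theory of sequences. *Commentationes Mathematicae Universitatis Carolinae 33*, 737–746.

Klazar, M. (2000). The Füredi–Hajnal conjecture implies the Stanley–Wilf conjecture. In *Formal Power Series and Algebraic Combinatorics*. Springer.

McCullagh, P. (1980). Regression models for ordinal data. *Journal of the Royal Statistical Society, Series B 42*, 109–142.

Nivasch, G. (2010). Improved bounds and new techniques for Davenport–Schinzel sequences and their generalizations. *Journal of the ACM 57*(3), Article 17.

Raz, R. (2000). VC-dimension of sets of permutations. *Combinatorica 20*, 241–255.

Sharir, M. (1987). Almost linear upper bounds on the length of general Davenport–Schinzel sequences. *Combinatorica 7*, 131–143.
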